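\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A\arabic{alem}}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\gcv}{\mathrm{GCV}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\bh}{\hat\beta}
\newcommand{\pto}{\xrightarrow{p}}
\allowdisplaybreaks

\title{Misspecification as Independent Noise: High-Dimensional Least Squares and Generalized Cross-Validation for the Lasso with Independent-Component Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study considers least squares with an arbitrary regression function when the number of covariates is at most proportional to the sample size. The covariates are linear transformations of independent variables with bounded $4+\eta$ moments. For every square-integrable response, we couple the data with data from a correctly specified linear model so that the two least squares objective functions agree asymptotically, uniformly over all coefficient vectors and relative to their prediction risk. If the squared standardized population residual is uniformly integrable, then for any penalty, convex or not, the optimal value over a set of bounded risk is asymptotically that of a Gaussian linear model. If, in addition, the second moment matrix of the covariates and the response has eigenvalues bounded away from zero and infinity, generalized cross-validation for the Lasso is uniformly consistent on compact intervals of positive tuning parameters. No smallness, smoothness, or index structure is imposed on the specification error.
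\end{abstract}

\noindent\textbf{Keywords}: Model misspecification, high-dimensional data, Lasso, cross-validation, universality, coupling.

\section{Introduction}

Much of the exact theory of high-dimensional regression assumes that the response is a linear function of the covariates plus an independent error. In practice the linear function is only a projection. Its residual is uncorrelated with the covariates, but it can be a deterministic function of them. When the number of covariates $p$ is proportional to the sample size $n$, estimators fit a substantial part of this residual, and it is unclear whether zero correlation can take the place of independence.

For ridge regression, the question has been studied through generalized cross-validation (GCV; \citealp{ghw}). \citet{hmrt} and \citet{pwrt} proved uniform consistency of GCV in linear models. \citet{shinkyu} allowed a specification error whose second moment vanishes, and \citet{prt} allowed general responses with more than four moments. \citet{ms} and \citet{yms} treat general targets for kernel and random feature ridge regression. All of these arguments use the closed form of the ridge estimator. In the simulations of \citet{shinkyu}, however, misspecification affects the Lasso much as it affects ridge regression: the risk rises and its overall pattern persists. This suggests a principle that concerns the data and does not depend on the estimator.

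Beyond ridge regression, the closest results restrict the response. For Gaussian covariates and a single-index model, \citet{tah} showed that the generalized Lasso has the same limiting error as in a linear model with a modified noise level. Consistency of GCV for the Lasso is known in linear models with Gaussian covariates \citep{mm,cmw,b23}, and \citet{b22} obtained related estimates in single-index models. Universality with respect to the design has been proved for linear models \citep{ot,hs,ls} and for responses that depend on a fixed number of projections \citep{msa}. \citet{zltl} give an asymptotic surrogate for convex problems, including the Lasso, with non-Gaussian data.

In this study, we prove the general principle for covariates with independent components and bounded $4+\eta$ moments. Theorem \ref{t1} shows that, after a rotation of $\real^n$, a sample with any square-integrable response is close in operator norm to a sample from a correctly specified linear model. Least squares is invariant under rotations, so a single coupling matches the entire objective function. Theorem \ref{t2} adds a uniform integrability condition and shows that optimal values over sets of bounded risk depend asymptotically only on second moments, for every penalty. Theorem \ref{t3} adds eigenvalue bounds and proves uniform consistency of GCV for the Lasso on compact intervals. To our knowledge, Theorems \ref{t1} and \ref{t3} are new even for Gaussian covariates. We are also unaware of a version of Theorem \ref{t3} for correctly specified models with non-Gaussian covariates and a general covariance matrix.

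Section 2 defines the models and the criteria. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the appendix.

\section{Model, GCV, and Prediction Risk}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_0$ for the number of nonzero entries. The orthogonal projection onto a subspace $V$ is $P_V$. A \emph{copy} of a random object is one with the same law.

Let $(x_i,y_i)\in\real^p\times\real$, $i=1,\dots,n$, be independent and identically distributed. Their law may change with $n$, and $1\le p\le\gamma n$ for a constant $\gamma$. Define
\[
\Sigma=\E(x_ix_i^T),\qquad \beta_0=\Sigma^{-1}\E(x_iy_i),\qquad u_i=y_i-x_i^T\beta_0,\qquad \tau^2=\E(u_i^2).
\]
The residual $u_i$ contains both the noise and the specification error $\E(y_i\mid x_i)-x_i^T\beta_0$. It satisfies $\E(x_iu_i)=0$. In matrix form, $Y=X\beta_0+u$. The prediction risk of $\beta$ on a new observation $(x_0,y_0)$ is
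\[
R(\beta)=\E(y_0-x_0^T\beta)^2=\tau^2+\|\Sigma^{1/2}(\beta-\beta_0)\|^2.
\]
The \emph{Gaussian model} has $x_i\sim N(0,\Sigma)$, the same $\beta_0$, and errors $u_i\sim N(0,\tau^2)$ independent of $x_i$. Its risk function is also $R$.

For $\lambda>0$, let $\bh_\lambda$ be any minimizer of the Lasso objective function
\[
F_\lambda(\beta)=\frac1{2n}\|Y-X\beta\|^2+\frac{\lambda}{\sqrt n}\|\beta\|_1 .
\]
This is the usual scaling when $p$ is proportional to $n$. The GCV criterion is
\[
\gcv(\lambda)=\frac{\|Y-X\bh_\lambda\|^2/n}{(1-\|\bh_\lambda\|_0/n)^2},
\]
with value $\infty$ when the denominator vanishes. The candidate set $\Lambda\subset(0,\infty)$ is a fixed compact interval.

\section{Theoretical Results}

Call a random vector or matrix \emph{standard} if its entries are independent with mean zero, variance one, and absolute moments of order $4+\eta$ at most $C_z$. The constants $\eta>0$ and $C_z$ do not depend on $n$.

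\begin{as}\label{a1}
$x_i=\Sigma^{1/2}z_i$, where $\Sigma$ is positive definite and $z_i$ is standard.
\end{as}
\begin{as}\label{a2}
$\E(y_i^2)<\infty$ and $\tau>0$.
\end{as}
\begin{as}\label{a3}
The variables $u_i^2/\tau^2$ are uniformly integrable as $n$ varies.
\end{as}
\begin{as}\label{a4}
There are constants $0<C_{\min}\le C_{\max}<\infty$ such that $\tau^2$, $\E(y_i^2)$, and all eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$.
\end{as}

Assumption \ref{a1} is the independent-component design of \citet{pwrt} and \citet{shinkyu}; it allows discrete entries. Assumption \ref{a3} holds if $u_i/\tau$ has a bounded moment of some order above two. It also holds if $u_i$ is a fixed nondegenerate noise variable plus a specification error with vanishing second moment. Assumption \ref{a4} is used only for the Lasso. Let $Z$ be the matrix with rows $z_i^T$, and let $w=u/\tau$.

The first lemma confines the dependence between the residual and the design to a bounded number of directions.

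\begin{lem}\label{l1}
Suppose that Assumptions \ref{a1}--\ref{a2} hold. For every $\varepsilon>0$ there are $\bar k$ and $n_0$, depending only on $\varepsilon,\gamma,\eta,C_z$, with the following property. For $n\ge n_0$ there are a nonrandom subspace $V\subset\real^p$ with $\dim V\le\bar k$, a copy $(Z',w')$ of $(Z,w)$, and a copy $Z''$ of $Z$ independent of $(Z',w')$ such that
\[
\|w-w'\|\le\varepsilon\sqrt n,\qquad \E\|Z-Z'P_V-Z''P_{V^\perp}\|\le\varepsilon\sqrt n .
\]
\end{lem}

The remaining dependence is removed by a rotation. A non-Gaussian design is not rotation invariant, but it is nearly invariant under the rotations that we need.

\begin{lem}\label{l2}
Let $A$ be a standard matrix with $n$ rows and $O(n)$ columns, independent of a $\sigma$-field $\mathcal G$. Let $B=[B_1,B_2]$ be $\mathcal G$-measurable, with $B_1,B_2\in\real^{n\times d}$ and $d=O(1)$. Suppose that $\|B^TB/n-I\|\pto0$ and that the largest row norm of $B$ is $o_p(\sqrt n)$. Then there are a $\mathcal G$-measurable orthogonal matrix $O$, fixing every vector orthogonal to the columns of $B$, and a copy $A^*$ of $A$ independent of $\mathcal G$ such that
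\[
\|OB_1-B_2\|+\|OA-A^*\|=o_p(\sqrt n).
\]
\end{lem}

These two lemmas give the main theorem.

\begin{thm}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a2} hold.

\textup{(a)} On an extension of the probability space there are a copy $Z^*$ of $Z$, a copy $u^*$ of $u$ \textbf{independent of} $Z^*$, and a random orthogonal matrix $O$ such that
\begin{equation}\label{e1}
\|OZ-Z^*\|+\|Ou-u^*\|/\tau=o_p(\sqrt n).
\end{equation}
With $X^*=Z^*\Sigma^{1/2}$ and $Y^*=X^*\beta_0+u^*$, we have
\begin{equation}\label{e2}
\sup_{\beta\in\real^p}\frac{\big|\,\|Y-X\beta\|^2-\|Y^*-X^*\beta\|^2\,\big|}{nR(\beta)}\pto0 .
\end{equation}

\textup{(b)} If Assumption \ref{a3} also holds, the same is true with $u^*\sim N(0,\tau^2I_n)$ independent of $Z^*$.
\end{thm}

When $p$ is proportional to $n$, neither objective function in \eqref{e2} is uniformly close to $nR(\beta)$. The theorem says that they deviate from it in the same way. It places no condition on the eigenvalues of $\Sigma$, so it covers the equicorrelated design simulated by \citet{shinkyu}.

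\begin{rem}
One coupling serves all penalties at once. Suppose that $\|\Sigma\|$ and $\E(y_i^2)$ are bounded, and fix $\mu>0$. Consider all $\mu$-strongly convex, lower semicontinuous $g$ with $g\ge g(0)=0$. In both models, the minimizers of $\|Y-X\beta\|^2/n+g(\beta)$ lie in a common ball of radius $O_p(1)$, on which the objective functions differ by $o_p(1)$. By strong convexity, the distance between the two minimizers is $o_p(1)$, uniformly over all such $g$.
\end{rem}

Theorem \ref{t1} retains the distribution of the design. For optimal values, that distribution can be changed as well.

\begin{lem}\label{l3}
Let $A$ be a standard $n\times N$ matrix with $N=O(n)$. Let $T\subset\real^N$ be a nonempty set inside a ball of fixed radius about zero, and let $g:T\to\real$ be bounded below. Both are nonrandom and may depend on $n$. Put
\[
m(A,T)=\inf_{a\in T}\{\|Aa\|^2/n+g(a)\}.
\]
If $G$ has independent $N(0,1)$ entries, then $m(A,T)-\operatorname{med}m(G,T)\pto0$, where $\operatorname{med}$ denotes a median.
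\end{lem}

Lemma \ref{l3} is closely related to the universality of restricted singular values in \citet{ot}, and its proof borrows their idea of treating the large coordinates separately.

\begin{thm}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and fix $C_R<\infty$. Let $\mathcal B_n\subset\{\beta:R(\beta)\le C_R\}$ be nonrandom and nonempty, and let $g_n:\mathcal B_n\to\real$ be nonrandom and bounded below. Then
\[
\inf_{\beta\in\mathcal B_n}\Big\{\frac1n\|Y-X\beta\|^2+g_n(\beta)\Big\}-\bar m_n\pto0,
\]
where $\bar m_n$ is a median of the same infimum in the Gaussian model.
\end{thm}

We now turn to GCV. Theorem \ref{t2} does not apply to it directly, because $\|\bh_\lambda\|_0$ is discontinuous in the data and $F_\lambda$ need not be strongly convex. We first establish stability in the Gaussian model. Let $S$ be the support of $\bh_\lambda$, and put $r=Y-X\bh_\lambda$ and $v=X^Tr/(\lambda\sqrt n)$. The optimality conditions are $|v_j|\le1$ for all $j$ and $v_j=\operatorname{sign}(\bh_{\lambda,j})$ on $S$. The number of borderline coordinates is
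\[
N(\delta)=\#\{j\notin S:|v_j|\ge1-\delta\}+\#\{j\in S:\sqrt n|\bh_{\lambda,j}|\le\delta\}.
\]

\begin{lem}\label{l4}
Consider the Gaussian model under Assumption \ref{a4}. There are constants $c,C>0$ such that the following hold along every nonrandom sequence $\lambda=\lambda_n\in\Lambda$.

\textup{(i)} There are events $\Omega_n$ with $\pr(\Omega_n)\to1$ and $\E[N(\delta)1_{\Omega_n}]\le C\delta n$ for all $\delta>0$.

\textup{(ii)} If $\rho_n\to0$, then $\sup\{\|\beta-\bh_\lambda\|:F_\lambda(\beta)\le\min F_\lambda+\rho_n\}\pto0$.

\textup{(iii)} $\|r\|^2/n=(1-|S|/n)^2R(\bh_\lambda)+o_p(1)$, and $\pr(|S|\le(1-c)n)\to1$.
\end{lem}

In substance, these Gaussian facts are due to \citet{mm} and \citet{cmw}, who also control the sparsity through $v$. We give a short direct proof of the form that we use.

\begin{thm}\label{t3}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. Then, for any choice of Lasso solutions,
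\[
\sup_{\lambda\in\Lambda}|\gcv(\lambda)-R(\bh_\lambda)|\pto0 .
\]
Moreover, if $\bh^G_\lambda$ is the Lasso on an independent sample from the Gaussian model, then
\[
\sup_{\lambda\in\Lambda}\Big\{|R(\bh_\lambda)-R(\bh^G_\lambda)|+\frac1n\big|\|\bh_\lambda\|_0-\|\bh^G_\lambda\|_0\big|\Big\}\pto0 .
\]
\end{thm}

Hence, if $\hat\lambda$ minimizes GCV over $\Lambda$ up to $o_p(1)$, then
\[
0\le R(\bh_{\hat\lambda})-\inf_{\lambda\in\Lambda}R(\bh_\lambda)\le2\sup_{\lambda\in\Lambda}|\gcv(\lambda)-R(\bh_\lambda)|+o_p(1)\pto0 .
\]
The second statement shows that Gaussian formulas for the limiting risk and sparsity of the Lasso remain valid, with $\tau^2$ as the noise variance.

\begin{rem}
Assumption \ref{a3} cannot simply be dropped from Theorem \ref{t3}. Add to the response of the Gaussian model an independent variable that equals $\pm n$ with probability $1/(2n^2)$ each and is zero otherwise. The sample is unchanged with probability tending to one, but $R$ increases by one.
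\end{rem}

\section{Conclusion}

For covariates with independent components and $p=O(n)$, least squares treats an arbitrary specification error asymptotically as independent noise. Under uniform integrability and eigenvalue bounds, GCV is therefore asymptotically optimal for tuning the Lasso over compact intervals, whatever the regression function. Our limits hold in probability, and the proofs give no useful rate. Rates, and an extension of Theorem \ref{t3} to covariances with diverging eigenvalues, are not addressed here.

\appendix
\section*{Appendix}

Constants $c,C>0$ may change between occurrences, and ``whp'' means with probability tending to one. We write $\law$ for a law and $\tv$ for total variation distance. Variables drawn from conditional laws always use fresh randomness.

Call a standard vector or matrix \emph{smooth}, with parameters $K$ and $s\in(0,1]$, if each entry has the form $b+s\xi$, where $|b|\le K$ and $\xi\sim N(0,1)$ are independent. We use two known facts.

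\medskip\noindent\textbf{(F1)} An $n\times N$ matrix with independent centered entries whose fourth moments are at most $\kappa^4$ has expected norm at most $C\kappa(\sqrt n+\sqrt N)$ \citep{lat}.

\medskip\noindent\textbf{(F2)} The law $\mu$ of a smooth vector satisfies a log-Sobolev inequality with a constant depending only on $K,s$ (\citealp{bgmz}, and tensorization). Hence Lipschitz functions have dimension-free Gaussian concentration, also when some entries are exactly Gaussian. Moreover, $W_2^2(\nu,\mu)\le C_T\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$, where $W_2$ is the quadratic Wasserstein distance and $C_T=C_T(K,s)$ \citep{ov}.

\medskip
In particular, if $\nu\le\mu/t$ and $\nu'\le\mu/t'$, then
\begin{equation}\label{w2}
W_2^2(\nu,\nu')\le2C_T\{\log(1/t)+\log(1/t')\}.
\end{equation}
To \emph{smooth} a standard matrix $A$ with $O(n)$ columns, truncate and restandardize each entry, multiply it by $\sqrt{1-s^2}$, and add $s\xi$ with fresh $\xi$. By the $4+\eta$ moment bound and (F1), for each $\varepsilon>0$ we can choose $K,s$ so that the result $\tilde A$ satisfies $\E\|A-\tilde A\|\le\varepsilon\sqrt n$. Since $\varepsilon$ is arbitrary, (F1) and (F2) also give $\|A\|\le C\sqrt n$ whp. Finally, every standard vector satisfies $\E(a^Tz)^4\le C\|a\|^4$.

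The first auxiliary lemma turns approximate independence of low-dimensional marginals into a coupling of the whole vector. Its minimax step is the one behind the subspace robust Wasserstein distance of \citet{pc}.

\begin{alem}\label{A1}
Fix $K,s,\varepsilon$. There is $\alpha>0$, and for every $d,D$ there are $M,L$, with the following property. Let $z$ be a smooth vector of any dimension, let $\ell\in\mathbb Z^d$ be random with $\E\|\ell\|_1^2\le D^2$, and let $F$ be a subspace such that
\begin{equation}\label{ind}
\tv\big(\law(\ell,P_Wz),\law(\ell)\otimes\law(P_Wz)\big)\le\alpha\quad\text{for all }W\subset F,\ \dim W\le M.
\end{equation}
Then there is a copy $z''$ of $z$, independent of $\ell$, for which $e=P_F(z-z'')$ satisfies
\begin{equation}\label{small}
\|\E(ee^T)\|\le\varepsilon^2,\qquad \E[\|e\|^21(\|e\|>L)]\le\varepsilon^2 .
\end{equation}
\end{alem}

\begin{proof}
The weights $\exp(-\|a\|_1-d)$, $a\in\mathbb Z^d$, sum to less than one. For an event $B$ of probability $b$ and $b_a=\pr(\ell=a,B)$, Gibbs' inequality therefore gives
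\begin{equation}\label{ent}
\sum_ab_a\log(1/b_a)\le b\log(1/b)+\E[(\|\ell\|_1+d)1_B].
\end{equation}
In particular, the entropy of $\ell$ is at most $D+d$. Call a law of $(\ell,z,z'')$ admissible if $(\ell,z)$ has its given law and $z''$ is a copy of $z$ independent of $\ell$. Assume $F\ne\{0\}$.

\emph{Step 1.} Fix a positive semidefinite matrix $A$ with trace one and range in $F$. Let $a_1\ge a_2\ge\cdots$ be its eigenvalues on $F$, extended by zeros, with orthonormal eigenvectors $f_j\in F$. Since $\sum_{m\le M}1/m>\log M$, some $1\le m\le\min(M,\dim F)$ satisfies $ma_{m+1}\le1/\log M$.

For $h>0$ let $q=(\lfloor f_j^Tz/h\rfloor)_{j\le m}$. By \eqref{ent} applied to $q$, its entropy is at most $m(1/h+2)$. By \eqref{ind} and maximal coupling given $\ell$, there is a copy $q''$ of $q$, independent of $\ell$, with $\pr(q\ne q'')\le\alpha$. Given $(\ell,q,q'')$, draw $(z,z'')$ from a $W_2$-optimal coupling of $\law(z\mid\ell,q)$ and the law of $z$ conditioned on the cell $q''$. The result is admissible. By \eqref{w2},
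\[
\E\|z-z''\|^2\le C_1m,\qquad C_1=2C_T(D+d+2/h+4).
\]
For $j\le m$ we have $|f_j^Te|\le h$ on $\{q=q''\}$. The fourth moment bound thus gives $\E(f_j^Te)^2\le h^2+C_0\sqrt\alpha$ with $C_0=C_0(K)$. Hence
\[
\tr\{A\,\E(ee^T)\}\le h^2+C_0\sqrt\alpha+a_{m+1}C_1m\le h^2+C_0\sqrt\alpha+C_1/\log M .
\]
Choose $h$ and $\alpha$, independently of $d,D$, and then $M$, so that this is at most $\varepsilon^2/4$.

\emph{Step 2.} The matrices $\E(ee^T)$ arising from admissible laws with $\E\|z-z''\|^2\le C_1M$ form a bounded convex set $\mathcal K$. The minimax theorem on its closure gives
\[
\inf_{H\in\mathcal K}\|H\|=\max_A\inf_{H\in\mathcal K}\tr(AH)\le\varepsilon^2/4 .
\]
Fix such a law with $\|\E(ee^T)\|\le\varepsilon^2/2$.

\emph{Step 3.} Let $B=\{\|z-z''\|>L\}$, so that $b\le C_1M/L^2$. On $B\cap\{\ell=a\}$, the conditional laws of $z$ and $z''$ are both at most $\mu/b_a$. Replace their joint conditional law by an optimal coupling, keeping $B$ as a marker of the modified part. This preserves admissibility. By \eqref{w2} and \eqref{ent}, the new law satisfies
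\[
\E[\|z-z''\|^21_B]\le4C_T\{b\log(1/b)+(D+d)\sqrt b\}\le\varepsilon^2/2
\]
for large $L$. Nothing has changed outside $B$, so \eqref{small} follows.
\end{proof}

If a matrix $\mathsf E$ has $m$ independent rows, or $m$ independent columns, each satisfying \eqref{small}, then
\begin{equation}\label{mat}
\E\|\mathsf E\|^2\le2\varepsilon^2m+L^2\sqrt m .
\end{equation}
Indeed, $\sum_ie_ie_i^T1(\|e_i\|\le L)$ has a mean of norm at most $\varepsilon^2m$, and its expected Frobenius distance from that mean is at most $L^2\sqrt m$. The rest of $\sum_ie_ie_i^T$ has expected trace at most $\varepsilon^2m$.

Call a subspace $U$ \emph{$\theta$-flat} if $\max_j|a_j|\le\theta\|a\|$ for all $a\in U$, or equivalently if every diagonal entry of $P_U$ is at most $\theta^2$. Call $V$ \emph{$\theta$-split} if $V=\real^J\oplus U$ for a set $J$ of coordinates and a $\theta$-flat $U\subset\real^{J^c}$.

\begin{alem}\label{A2}
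For all $K,s,k,M$ and $\alpha>0$ there is $\theta>0$ such that the following holds for smooth $z$. If $U$ is $\theta$-flat, $W\perp U$, $\dim U\le k$, and $\dim W\le M$, then
\[
\tv\big(\law(P_Uz,P_Wz),N(0,P_U)\otimes\law(P_Wz)\big)\le\alpha/4 .
\]
If $V$ is $\theta$-split, $W\perp V$, $\dim V\le k$, and $\dim W\le M$, then $\law(P_Vz,P_Wz)$ is within $\alpha/2$ of the product of its marginals.
\end{alem}

\begin{proof}
Let $\varphi$ be the characteristic function of $z$. Independence and Taylor's formula give $|\E(z_je^{\mathrm{i}c^Tz})-\mathrm{i}c_j\varphi(c)|\le Cc_j^2$ for every vector $c$. Thus, for $a\in U$, $b\in W$, and $0\le t\le1$,
\[
\Big|\frac{d}{dt}\varphi(ta+b)+t\|a\|^2\varphi(ta+b)\Big|\le C\theta\|a\|(\|a\|^2+\|b\|^2).
\]
Integration shows that $|\varphi(a+b)-e^{-\|a\|^2/2}\varphi(b)|$ obeys the same bound. Both terms are also bounded by $\exp\{-s^2(\|a\|^2+\|b\|^2)/2\}$. By Fourier inversion, the supremum distance between the two densities tends to zero with $\theta$, uniformly in $z,U,W$. Both laws have second moment at most $k+M$, so the total variation distance also tends to zero uniformly. The second claim follows because the coordinates in $J$ are independent of $(P_Uz,P_Wz)$.
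\end{proof}

\begin{alem}\label{A3}
Given $d$, $\zeta>0$, and a positive nonincreasing function $\theta(\cdot)$, there is $\bar k$ with the following property. For every matrix $Q$ with at most $d$ orthonormal columns, there is a $\theta(\dim V)$-split subspace $V$ with $\dim V\le\bar k$ and $\|P_{V^\perp}Q\|\le2\zeta$.
\end{alem}

\begin{proof}
Put $t_0=1$ and $t_{i+1}=\min\{t_i,\zeta\theta(\lceil d/t_i^2\rceil+d)\}$. The squared row norms of $Q$ sum to at most $d$. Hence, for some $i\le\lceil d/\zeta^2\rceil$, the rows with norm in $(t_{i+1},t_i]$ have total squared norm at most $\zeta^2$. Let $J$ index the rows of norm above $t_i$, so that $|J|\le d/t_i^2$. Let $Q_0$ be $Q$ with all rows of norm above $t_{i+1}$ set to zero. Let $U$ be spanned by the left singular vectors of $Q_0$ with singular value at least $\zeta$. Since $P_U\preceq Q_0Q_0^T/\zeta^2$, the space $U$ is $(t_{i+1}/\zeta)$-flat. Then $V=\real^J\oplus U$ has the required properties.
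\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{l1}]
We use an energy increment argument of the kind used for strong graph regularity \citep{afks}. Write $(z,w)$ for one observation. Suppose first that $z=b+s\xi$ is smooth, with $\xi$ independent of $(b,w)$. Take $\alpha$ from Lemma \ref{A1}, and let $\ell_0=\lfloor w/\varepsilon\rfloor$. For a subspace $V$ define
\[
\pi_a^V=\pr(\ell_0=a\mid P_Vz),\qquad \mathcal E(V)=\sum_a\E(\pi_a^V)^2\in[0,1].
\]
If $V\subset V'$, then $\mathcal E(V')-\mathcal E(V)=\sum_a\E(\pi_a^{V'}-\pi_a^V)^2$. For every integer $t\ge1$,
\[
\sum_a\E|\pi_a^{V'}-\pi_a^V|\le\sqrt{(2t+1)\{\mathcal E(V')-\mathcal E(V)\}}+2\pr(|\ell_0|>t).
\]
Since $\E w^2=1$, there is $\Delta=\Delta(\alpha,\varepsilon)>0$ such that the left side is at most $\alpha$ whenever $\mathcal E(V')-\mathcal E(V)\le2\Delta$.

For a $k$-dimensional subspace $V$ with orthonormal basis matrix $Q_V$, define the label $\ell=(\ell_0,\lfloor\sqrt k\,Q_V^Tz/\varepsilon\rfloor)\in\mathbb Z^{k+1}$. Its second moment is bounded in terms of $k$ and $\varepsilon$. Let $M(k),L(k)$ be the corresponding constants of Lemma \ref{A1}. Let $\theta(k)$ be a nonincreasing function for which Lemma \ref{A2} holds with $k,M(k),\alpha$.

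We claim that there is a $\theta(k)$-split subspace $V$, of dimension $k$ bounded in terms of $\varepsilon,K,s$, such that
\begin{equation}\label{reg}
\mathcal E(V+W)\le\mathcal E(V)+2\Delta\quad\text{for all }W\perp V,\ \dim W\le M(k).
\end{equation}
Start from $V=\{0\}$. If some $W$ violates \eqref{reg}, let $Q$ be an orthonormal basis matrix of $V+W$. Apply Lemma \ref{A3} with $d=k+M(k)$ to obtain $V^+$. Given $(b,w)$, both $Q^Tz$ and $Q^TP_{V^+}z$ are Gaussian. The first has covariance $s^2I$, and their covariances differ by at most $4s^2\zeta^2$ in norm. The expected squared distance between their means is at most $4d\zeta^2$. For $\zeta$ small in terms of $d,s,\Delta$, it follows that
\[
\tv\big(\law(\ell_0,Q^Tz),\law(\ell_0,Q^TP_{V^+}z)\big)\le\Delta/2 .
\]
Now $1-\mathcal E(V)$ is the minimum of $\E\sum_a\{1(\ell_0=a)-h_a(P_Vz)\}^2$ over functions $h$ with values in the probability vectors, and this loss lies in $[0,2]$. Evaluating the optimal function of $Q^Tz$ at $Q^TP_{V^+}z$ gives
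\[
\mathcal E(V^+)\ge\mathcal E(V+W)-\Delta\ge\mathcal E(V)+\Delta .
\]
Replace $V$ by $V^+$. The process stops within $1/\Delta$ steps, and each new dimension is bounded in terms of the previous one. This proves the claim.

We next verify \eqref{ind} with $F=V^\perp$. In $\law(\ell_0,P_Vz,P_Wz)$, replace the conditional law $\pi^{V+W}$ by $\pi^V$. By \eqref{reg}, this costs at most $\alpha/2$ in total variation. Making $P_Vz$ and $P_Wz$ independent costs at most another $\alpha/2$ by Lemma \ref{A2}. Since $\ell$ is a function of $(\ell_0,P_Vz)$, \eqref{ind} holds.

Let $z''$ be given by Lemma \ref{A1}. Draw $(z',w')$ from the conditional law of $(z,w)$ given $\ell$. It is independent of $z''$ and has the same label as $(z,w)$. Thus $|w-w'|\le\varepsilon$ and $\|P_V(z-z')\|\le\varepsilon$. Carry out this construction independently for each observation. By \eqref{mat}, for large $n$,
\[
\E\|Z-Z'P_V-Z''P_{V^\perp}\|\le\varepsilon\sqrt n+\{2\varepsilon^2n+L(k)^2\sqrt n\}^{1/2}\le3\varepsilon\sqrt n .
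\]

For general $Z$, apply this to a smoothed version with expected error at most $\varepsilon\sqrt n$. Attach unsmoothed versions to $(Z',w')$ and to $Z''$ through their respective conditional laws. Independence is preserved, and the error increases by at most $3\varepsilon\sqrt n$. Replacing $\varepsilon$ by $\varepsilon/6$ gives the lemma.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{l2}]
We first prove a statement for nonrandom $O$. For all $\varepsilon$ and $k$ there is $\theta>0$ such that the following holds for large $n$: if $U\subset\real^n$ is $\theta$-flat, $\dim U\le k$, and the orthogonal matrix $O$ fixes $U^\perp$ pointwise, then some copy $A^*$ of $A$ satisfies
\begin{equation}\label{rot}
\E\|OA-A^*\|\le C\varepsilon\sqrt n .
\end{equation}
By smoothing, we may assume that $A$ is smooth. Let $Q$ be an orthonormal basis matrix of $U$. For a column $z$ of $A$, put $\ell=\lfloor\sqrt k\,Q^Tz/\varepsilon\rfloor$. For small $\theta$, Lemma \ref{A2} verifies \eqref{ind} with $F=U^\perp$, so Lemma \ref{A1} provides $z''$ independent of $\ell$. Draw $z'$ from $\law(z\mid\ell)$; then $\|P_U(z-z')\|\le\varepsilon$. Given $z'$, draw $\xi\sim N(0,P_U)$ by maximal coupling with $P_Uz'$. Lemma \ref{A2} and the fourth moment bound give $\E\|\xi-P_Uz'\|^2\le\varepsilon^2$ for small $\theta$.

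The vectors $\xi$ and $z''$ are independent, so the law of $\xi+P_{U^\perp}z''$ is invariant under $O$. Construct these vectors independently for all columns, and call the resulting matrix $\hat A$. By \eqref{mat}, $\E\|A-\hat A\|\le C\varepsilon\sqrt n$. Since $O\hat A$ is a copy of $\hat A$, we can draw $A^*$ so that $(O\hat A,A^*)$ is a copy of $(\hat A,A)$. The triangle inequality gives \eqref{rot}.

Now let $B$ be as in the lemma. Put $[Q_1,Q_2]=B(B^TB)^{-1/2}$ and
\[
O=I-(Q_1-Q_2)(Q_1-Q_2)^T,
\]
with $O=I$ if $B^TB$ is singular. This reflection maps $Q_1$ to $Q_2$. Since $\|B-\sqrt n[Q_1,Q_2]\|=o_p(\sqrt n)$, we have $\|OB_1-B_2\|=o_p(\sqrt n)$. For every $\theta>0$, the column space of $B$ is $\theta$-flat whp. Given $\mathcal G$, couple $OA$ with a copy $A^*$ of $A$ so as to minimize the expected operator distance. The coupling can be chosen measurably in $O$ \citep[Corollary 5.22]{vil}. The conditional law of $A^*$ is always $\law(A)$, so $A^*$ is independent of $\mathcal G$. By \eqref{rot}, $\|OA-A^*\|=o_p(\sqrt n)$.
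\end{proof}

\begin{proof}[\bfseries Proof of Theorem \ref{t1}]
Fix $\varepsilon>0$ and apply Lemma \ref{l1}. Let $Q$ be an orthonormal basis matrix of $V$, and put $H=Z'P_V+Z''P_{V^\perp}$. Take a copy $Z^\circ$ of $Z$ and a vector $\xi\sim N(0,I_n)$, independent of each other and of everything so far. For the two parts of the theorem, set
\begin{align*}
&\text{(a)}\quad B_1=Z'Q,&&B_2=Z^\circ Q,&&w^*=w';\\
&\text{(b)}\quad B_1=[Z'Q,w'],&&B_2=[Z^\circ Q,\xi],&&w^*=\xi .
\end{align*}
The rows of $B=[B_1,B_2]$ are independent and identically distributed. Their second moment matrix is the identity; in (b) this uses $\E(z_iw_i)=0$. Their squared norms are uniformly integrable; in (b) this uses Assumption \ref{a3}. Hence $B$ satisfies the conditions of Lemma \ref{l2}. Apply that lemma with $A=Z''$ and $\mathcal G=\sigma(Z',w',Z^\circ,\xi)$ to obtain $O$ and $A^*$. If $B$ has no columns, take $O=I$ and $A^*=Z''$. Then
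\[
\|OH-H^*\|=o_p(\sqrt n),\qquad H^*=Z^\circ P_V+A^*P_{V^\perp}.
\]

We also have $\|Ow'-w^*\|=o_p(\sqrt n)$. In (b) this is part of Lemma \ref{l2}. In (a), each entry of $B^Tw'/n$ is an average of independent centered variables, whose moments of order $4/3$ are bounded by H\"older's inequality. Thus $B^Tw'/n\pto0$, so the projection of $w'$ on the columns of $B$ has norm $o_p(\sqrt n)$. The matrix $O$ fixes the rest of $w'$.

In both cases $Z^\circ$, $A^*$, and $w^*$ are mutually independent. Therefore $H^*$ is a copy of $H$ that is independent of $w^*$. Draw $Z^*$ given $H^*$ from the conditional law of $Z$ given $H$. Then $Z^*$ is a copy of $Z$ independent of $w^*$, and
\[
\|OZ-Z^*\|+\|Ow-w^*\|\le\|Z-H\|+\|H^*-Z^*\|+\|w-w'\|+o_p(\sqrt n).
\]
The first three terms have total expectation at most $3\varepsilon\sqrt n$. Letting $\varepsilon$ decrease sufficiently slowly with $n$ proves \eqref{e1}, with $u^*=\tau w^*$.

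Finally, put $a(\beta)=(\Sigma^{1/2}(\beta_0-\beta),\tau)\in\real^{p+1}$. Then $Y-X\beta=[Z,w]a(\beta)$, $Y^*-X^*\beta=[Z^*,w^*]a(\beta)$, and $\|a(\beta)\|^2=R(\beta)$. Since $\|[Z,w]\|=O_p(\sqrt n)$, \eqref{e2} follows from \eqref{e1}.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{l3}]
By scaling, assume that $T$ lies in the unit ball. Since
\[
|m(A,T)-m(\tilde A,T)|\le\|A-\tilde A\|(\|A\|+\|\tilde A\|)/n,
\]
we may assume that $A$ is smooth. All matrices below then have norm at most $C_0\sqrt n$ outside an event of exponentially small probability. On that set of matrices, $m$ is $2C_0/\sqrt n$-Lipschitz. By Lipschitz extension and (F2), a fixed deviation of $m$ from its median has exponentially small probability, uniformly in $T$ and $g$. Fix $\varepsilon>0$. A constant $\theta>0$ will be chosen last.

\emph{Step 1: large coordinates.} The set $T$ is the union of the polynomially many nonempty sets
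\[
T_J=\{a\in T:|a_j|\le\theta\text{ for }j\notin J\},\qquad |J|\le\theta^{-2}.
\]
By concentration, $m(A,T)=\min_J\operatorname{med}m(A,T_J)+o_p(1)$, and likewise for $G$. It therefore suffices to show that, along any sequence $J=J_n$, the two medians for $T_J$ differ by at most $C\varepsilon+o(1)$. Apply Lemma \ref{l2} to the columns of $A$ outside $J$, with $B_1$ the columns in $J$ and $B_2$ an independent Gaussian matrix. Since $m$ is invariant under left rotations, we may assume that the columns of $A$ in $J$ are Gaussian and coincide with those of $G$. The other columns of $A$ and $G$ are taken independent.

\emph{Step 2: large residuals.} Let $\psi(t)=2L^2(\sqrt{1+t^2/L^2}-1)$. Then $0\le\psi(t)\le t^2$, $|\psi'|\le2L$, and $\psi''$ and $\psi'''$ are bounded. Also $\psi(t)\ge(1-1/L)t^2$ when $t^2\le L$. Write $m=m(A,T_J)$. Let $m_\psi$ be this infimum with squares replaced by $\psi$, and let $m_I$ be the infimum with the rows in $I$ deleted. If $\|A\|\le C_0\sqrt n$, at most $C_0^2n/L$ entries of $Aa$ have square above $L$. Hence
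\[
m\ge m_\psi\ge\min_{|I|\le C_0^2n/L}m_I-C_0^2/L .
\]
Choose a $1/n$-approximate minimizer $a_I$ for $m_I$ as a function of the retained rows. Then $m\le m_I+1/n+\sum_{i\in I}(Aa_I)_i^2/n$. Given the retained rows, the variables $(Aa_I)_i$, $i\in I$, are independent and uniformly sub-Gaussian. Their sum of squares therefore exceeds $\varepsilon n$ with probability at most $2^{|I|}e^{-c\varepsilon n}$. For a large constant $L$, a union bound over $I$ gives $|m-m_\psi|\le2\varepsilon$ whp. The same holds for $G$.

\emph{Step 3: interpolation.} We use an interpolation as in \citet{ch}. Partition the unit ball into at most $(CL/\varepsilon)^N$ cells of diameter at most $\varepsilon/L$. From each cell meeting $T_J$, choose a point of $T_J$ at which $g$ is within $\varepsilon$ of its infimum on that part of $T_J$. With the sum running over these points, define
\[
\Phi(A)=-\frac1{\kappa n}\log\sum_a\exp\Big\{-\kappa\sum_i\psi((Aa)_i)-\kappa ng(a)\Big\}.
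\]
For a large constant $\kappa$, we have $|\Phi-m_\psi|\le C\varepsilon$ whp, where $C$ depends only on $C_0$. Neither $L$ nor $\kappa$ depends on $\theta$. The function $\Phi$ is $2L/\sqrt n$-Lipschitz and so concentrates around its mean. It remains to compare $\E\Phi(A)$ with $\E\Phi(G)$.

Let $\langle\cdot\rangle$ denote the average over $a$ with weights proportional to the summands above. For $j\notin J$, differentiation in the $(i,j)$ entry and H\"older's inequality give
\[
|\partial_{ij}^3\Phi|\le C_1\langle|a_j|^3\rangle/n\le C_1\theta\langle a_j^2\rangle/n,\qquad C_1=C_1(L,\kappa).
\]
Changing this entry by $x$ changes the normalized weights by a factor of at most $e^{4\kappa L|x|}$.

Let $A(t)=\sqrt tA+\sqrt{1-t}\,G$ on the columns outside $J$, keeping the other columns fixed. Then
\[
\frac d{dt}\E\Phi(A(t))=\frac12\sum_i\sum_{j\notin J}\E[\omega_{ij}\,\partial_{ij}\Phi(A(t))],\qquad \omega_{ij}=\frac{A_{ij}}{\sqrt t}-\frac{G_{ij}}{\sqrt{1-t}} .
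\]
Write $x=A_{ij}(t)$. Expand $\partial_{ij}\Phi$ about $x=0$. The terms of order zero and one vanish in expectation because $\E\omega_{ij}=\E(\omega_{ij}x)=0$. The remainder is at most
\[
\frac{C_1\theta}n\,\E\big[|\omega_{ij}|x^2e^{4\kappa L|x|}\big]\,\E\langle a_j^2\rangle_0,
\]
where $\langle\cdot\rangle_0$ is computed with this entry set to zero. Moreover, $\E\langle a_j^2\rangle\ge\E(e^{-4\kappa L|x|})\,\E\langle a_j^2\rangle_0$. The entries are sub-Gaussian and $\sum_j\langle a_j^2\rangle\le1$. Hence the derivative is at most $C_2\theta\{t^{-1/2}+(1-t)^{-1/2}\}$ in absolute value, with $C_2$ independent of $\theta$. Thus $|\E\Phi(A)-\E\Phi(G)|\le4C_2\theta$, and we take $\theta=\varepsilon/C_2$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem \ref{t2}]
By Theorem \ref{t1}(b), replacing $(X,Y)$ by $(X^*,Y^*)$ changes the infimum by $o_p(1)$. The matrix $[Z^*,u^*/\tau]$ is standard. Apply Lemma \ref{l3} with $T=\{a(\beta):\beta\in\mathcal B_n\}$ and $g(a(\beta))=g_n(\beta)$.
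\end{proof}

We record two elementary facts about the Lasso. The optimality conditions give
\begin{equation}\label{gap}
F_\lambda(\beta)-\min F_\lambda=\frac1{2n}\|X(\beta-\bh_\lambda)\|^2+\frac\lambda{\sqrt n}\sum_j(|\beta_j|-v_j\beta_j).
\end{equation}
They also show that $r$ is the projection of $Y$ on the convex set $\{q:\max_j|X_j^Tq|\le\lambda\sqrt n\}$, where $X_j$ is the $j$th column of $X$. In particular, $r$ is $1$-Lipschitz in $Y$.

\begin{proof}[\bfseries Proof of Lemma \ref{l4}]
Write $\bh=\bh_\lambda$, $d=|S|/n$, and $D=[X,Y]$. The rows of $D$ are centered Gaussian. By Assumption \ref{a4}, their covariance has eigenvalues in $[c,C]$, and $\|D\|\le C\sqrt n$ whp. Since $X$ has a density, almost surely the Lasso solution is unique for all responses, and its active columns are linearly independent \citep{tib}.

\emph{Step 1: a restricted eigenvalue bound.} For each $a\in(0,1)$, whp,
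\begin{equation}\label{re}
\|q\|\le C_a(\|Dq\|+\|q_{E^c}\|_1)/\sqrt n\quad\text{for all }q\in\real^{p+1},\ |E|\le(1-a)n .
\end{equation}
To see this, note that $\pr(\|Dq\|\le t\sqrt n)\le(Ct)^n$ for a fixed unit vector $q$. The unit vectors with at most $(1-a/2)n$ nonzero entries have a $t$-net of size at most $2^{p+1}(3/t)^{(1-a/2)n}$. For small $t$, a union bound and $\|D\|\le C\sqrt n$ give $\|Dq\|\ge c_a\sqrt n\|q\|$ for all vectors of this sparsity. For general $q$, apply this to its restriction to $E$ and the $\lfloor an/2\rfloor$ largest remaining coordinates. The discarded part has norm at most $\|q_{E^c}\|_1/\sqrt{\lfloor an/2\rfloor}$, and \eqref{re} follows.

Let $\Omega_n$ be the event that $\|D\|\le C\sqrt n$ and \eqref{re} holds with $a=1/2$. On $\Omega_n$, comparison with $\beta=0$ gives $\|r\|+\|\bh\|_1\le C\sqrt n$, and hence $\|\bh\|\le C$. The identity $Y^Tr=\|r\|^2+\lambda\sqrt n\|\bh\|_1$ gives $\|\bh\|_1\le C\|r\|$. Taking $q=(-\bh,1)$ and $E=\emptyset$ in \eqref{re} then yields $\|r\|\ge c\sqrt n$ for large $n$. The same argument gives $\|r^j\|\ge c\sqrt n$ for every $j$, where $r^j$ is the Lasso residual without the $j$th covariate.

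\emph{Step 2: proof of (i).} Let $t_j=X_j^Tr^j/(\lambda\sqrt n)$. The vector $r$ is the Lasso residual without the $j$th covariate for the response $Y-X_j\bh_j$. Thus $\|r-r^j\|\le\|X_j\||\bh_j|$, and $|t_j-v_j|\le C\sqrt n|\bh_j|$ on $\Omega_n$. Every $j$ counted by $N(\delta)$ therefore satisfies $||t_j|-1|\le C\delta$. Given the other columns of $D$, the vector $r^j$ is fixed and $t_j$ is Gaussian with variance at least $c\|r^j\|^2/n$. Hence
\[
\pr\big(||t_j|-1|\le C\delta,\ \|r^j\|\ge c\sqrt n\big)\le C\delta .
\]
Summing over $j$ proves (i).

\emph{Step 3: one observation.} Let $b$ minimize $F_\lambda$ with the first squared residual omitted, and put $e=y_1-x_1^Tb$. Then $e/\sqrt{R(b)}\sim N(0,1)$. Step 1, applied to the other $n-1$ rows, gives $R(b)\le C$ whp.

Replace $y_1$ by $y_1-t$, and denote the resulting objects by $D(t),r(t),v(t),S(t)$. Let $h(t)$ be the $(1,1)$ entry of the projection on the active columns. The support and signs are constant on each of finitely many intervals of $t$, and on their interiors $r_1'(t)=-(1-h(t))$. At $t=e$ the solution is $b$ and the first residual is zero. Since $r(t)$ is continuous,
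\begin{equation}\label{int}
r_1=\int_0^e\{1-h(t)\}\,dt .
\end{equation}

The law of $D$ is invariant under left rotations, and $\bh$ is a function of $D^TD$. Given $D^TD$, the span of the active columns is therefore a uniformly distributed subspace of dimension $|S|$. It follows that $h(0)-d\pto0$. For the same reason, $\xi_n=\sqrt n\,r_1/\|r\|$ is independent of $D^TD$ and converges in law to $N(0,1)$.

Fix $t$. The density of $\law(D(t))$ with respect to $\law(D)$ has second moment $e^{t^2/\tau^2}$, which is bounded. Thus $h(t)-|S(t)|/n\pto0$. It also follows from (i) that, for both $D$ and $D(t)$, $N(\delta)/n$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$. Since $\|r(t)-r\|\le|t|$, we have $\|v(t)-v\|\le C|t|$ whp. Hence $|S(t)\setminus S|\le N(\delta)+Ct^2/\delta^2$, and the symmetric bound holds with the two data sets exchanged. We conclude that $h(t)-d\pto0$ for every fixed $t$. By bounded convergence, $e=O_p(1)$, and \eqref{int},
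\begin{equation}\label{one}
\xi_n\|r\|/\sqrt n=(1-d)e+o_p(1).
\end{equation}

\emph{Step 4: proof of (ii) and (iii).} Since $\|r\|\ge c\sqrt n$ whp, \eqref{one} implies $(1-d)^{-1}=O_p(1)$. By (i), we can therefore choose $a,\delta>0$ so that $E=\{j:|v_j|\ge1-\delta\}$ has size at most $(1-a)n$ with limiting probability as close to one as we wish. If $F_\lambda(\beta)\le\min F_\lambda+\rho_n$, then \eqref{gap} gives
\[
\|X(\beta-\bh)\|\le\sqrt{2\rho_nn},\qquad \|(\beta-\bh)_{E^c}\|_1\le\rho_n\sqrt n/(\lambda\delta).
\]
Now \eqref{re} proves (ii).

Since $F_\lambda(b)\le\min F_\lambda+e^2/(2n)$, (ii) gives $R(b)=R(\bh)+o_p(1)$. Put
\[
\kappa_n=\frac{\|r\|}{(1-d)\sqrt{nR(\bh)}},
\]
with $\kappa_n=0$ if $d=1$. This sequence is tight, and $\kappa_n$ is a function of $D^TD$, so it is independent of $\xi_n$. By \eqref{one}, $\kappa_n\xi_n$ converges in law to $N(0,1)$. Any subsequential limit $\kappa$ thus satisfies $\kappa\xi\sim N(0,1)$ for an independent standard normal $\xi$. Then $\E\kappa^2=\E\kappa^4=1$, so $\kappa=1$. Hence $\kappa_n\pto1$. Together with $\|r\|\ge c\sqrt n$ and $R(\bh)\le C$ whp, this proves (iii).
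\end{proof}

\begin{proof}[\bfseries Proof of Theorem \ref{t3}]
\emph{Step 1: bounded solutions.} In the Gaussian model, \eqref{re} shows that
\[
\inf_{\|\beta\|=1}\{\|X\beta\|^2/n+\|\beta\|_1/\sqrt n\}\ge c\quad\text{whp}.
\]
Lemma \ref{l3} transfers this to the actual design. Thus, in both models, whp $\|\beta\|\le C(\|X\beta\|+\|\beta\|_1)/\sqrt n$ for all $\beta$. Also $\|[X,Y]\|\le C\sqrt n$ whp, because $\|u\|^2/n-\tau^2\pto0$ by Assumption \ref{a3}. Each objective function used below is at most $\|Y\|^2/(2n)$ at zero and is everywhere at least $\|Y-X\beta\|^2/(6n)+\lambda\|\beta\|_1/(2\sqrt n)$. Whp all their minimizers therefore lie in a fixed ball $\mathcal B$, on which $R$ is bounded and Lipschitz. Theorem \ref{t2} thus applies to their optimal values.

\emph{Step 2: two functions of the residual.} Fix $\lambda\in\Lambda$ and $\delta\in(0,1/2]$. For $q\in\real^n$ put $v(q)=X^Tq/(\lambda\sqrt n)$ and
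\[
\mathcal D(q)=\frac{Y^Tq-\|q\|^2/2}n,\qquad \Psi_0(q)=\frac{\|q\|^2}n,\qquad \Psi_\delta(q)=\frac1{n\delta}\sum_j(|v_j(q)|-1+\delta)_+ .
\]
Every Lasso solution satisfies
\begin{equation}\label{sand}
\|\bh_\lambda\|_0/n\le\Psi_\delta(r)\le\{\|\bh_\lambda\|_0+N(\delta)\}/n .
\end{equation}

Maxima over $q$ are taken on $\{q:\max_j|v_j(q)|\le1\}$. Convex duality gives $\max\mathcal D=\mathcal D(r)=\min F_\lambda$ and, for $0<\kappa\le1$,
\begin{align*}
\max(\mathcal D-\kappa\Psi_0)&=\min_\beta\Big\{\frac{\|Y-X\beta\|^2}{2n(1+2\kappa)}+\frac\lambda{\sqrt n}\|\beta\|_1\Big\},\\
\max(\mathcal D-\kappa\Psi_\delta)&=\min_\beta\Big\{\frac{\|Y-X\beta\|^2}{2n}+\frac\lambda n\sum_j\phi(\sqrt n\beta_j)\Big\}.
\end{align*}
Here $\phi(t)=\max_{|x|\le1}\{xt-\kappa(|x|-1+\delta)_+/(\lambda\delta)\}$, so that $|t|/2\le\phi(t)\le|t|$.

Let $\Psi$ be $\Psi_0$ or $\Psi_\delta$. On the feasible set, $\mathcal D(q)\le\mathcal D(r)-\|q-r\|^2/(2n)$, and whp $\Psi(q)\ge\Psi(r)-C_\delta\|q-r\|/\sqrt n$. Consequently,
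\[
\Psi(r)-\frac{C_\delta^2\kappa}2\le\frac{\max\mathcal D-\max(\mathcal D-\kappa\Psi)}\kappa\le\Psi(r).
\]
By Theorem \ref{t2}, the middle term is within $o_p(1)$ of the same nonrandom sequence in both models. Since $\kappa$ is arbitrary, in both models
\begin{equation}\label{cent}
\Psi_0(r)-\bar r_\lambda\pto0,\qquad\Psi_\delta(r)-\bar d_\lambda\pto0,
\end{equation}
where $\bar r_\lambda$ and $\bar d_\lambda$ are medians of these variables in the Gaussian model.

\emph{Step 3: approximate minimizers.} Fix a small $\varepsilon>0$. The constants $c,C$ below do not depend on $\varepsilon$. Lemma \ref{l4} holds along every sequence $\lambda_n$. We can therefore choose $\delta$ and then $\rho>0$ such that, for all large $n$ and every $\lambda\in\Lambda$, the following hold together with probability at least $1/2$ in the Gaussian model:
\begin{gather*}
N(\delta)\le\varepsilon n,\qquad |S|\le(1-c)n,\qquad \big|\|r\|^2/n-(1-|S|/n)^2R(\bh_\lambda)\big|\le\varepsilon,\\
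\|\beta-\bh_\lambda\|\le\varepsilon\delta\quad\text{whenever }F_\lambda(\beta)\le\min F_\lambda+3\rho .
\end{gather*}
Any $\beta$ as in the last line has
\[
\|\beta\|_0\ge|S|-N(\delta)-n\|\beta-\bh_\lambda\|^2/\delta^2\ge|S|-2\varepsilon n .
\]
Fix $\lambda$. By \eqref{sand} and \eqref{cent}, $\bar d_\lambda\le1-c/2$ for large $n$. Moreover, with probability at least $1/3$, all such $\beta\in\mathcal B$ belong to the nonrandom set
\[
\mathcal S_\lambda=\big\{\beta:\ \|\beta\|_0/n\ge\bar d_\lambda-C\varepsilon,\ \ |(1-\bar d_\lambda)^2R(\beta)-\bar r_\lambda|\le C\varepsilon\big\}.
\]
Thus $\inf_{\mathcal B\setminus\mathcal S_\lambda}F_\lambda\ge\inf_{\mathcal B}F_\lambda+3\rho$ with probability at least $1/3$ in the Gaussian model, where an empty infimum is $\infty$. Theorem \ref{t2} applies to both infima. It follows that, in both models,
\begin{equation}\label{sep}
\inf_{\mathcal B\setminus\mathcal S_\lambda}F_\lambda\ge\min F_\lambda+2\rho\quad\text{whp}.
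\end{equation}

\emph{Step 4: uniformity.} Take a fixed finite grid in $\Lambda$ with mesh $h\le1$. Whp, at every grid point, \eqref{sep} holds and the two errors in \eqref{cent} are at most $\varepsilon$. Let $\lambda'\in\Lambda$ be within $h$ of a grid point $\lambda$, and let $\bh_{\lambda'}$ be any solution, with corresponding vectors $r'$ and $v'$. Since $|F_\lambda-F_{\lambda'}|\le Ch$ on $\mathcal B$, we have $F_\lambda(\bh_{\lambda'})\le\min F_\lambda+Ch$. By \eqref{gap},
\[
\|r'-r\|+\|v'-v\|\le C\sqrt{hn}.
\]
Choose $h$ so that $Ch\le\rho$ and $C\sqrt h/\delta\le\varepsilon$. Then \eqref{sep} gives $\bh_{\lambda'}\in\mathcal S_\lambda$, and \eqref{sand} at $\lambda'$ gives $\|\bh_{\lambda'}\|_0/n\le\bar d_\lambda+C\varepsilon$. Hence, whp, simultaneously for all $\lambda'$ and all solutions,
\[
\Big|\frac{\|\bh_{\lambda'}\|_0}n-\bar d_\lambda\Big|+\Big|\frac{\|r'\|^2}n-\bar r_\lambda\Big|+\Big|R(\bh_{\lambda'})-\frac{\bar r_\lambda}{(1-\bar d_\lambda)^2}\Big|\le C\varepsilon .
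\]
Since $\bar d_\lambda\le1-c/2$, this gives $|\gcv(\lambda')-R(\bh_{\lambda'})|\le C\varepsilon$. The display holds in both models with the same $\bar d_\lambda$ and $\bar r_\lambda$. As $\varepsilon$ is arbitrary, both statements of the theorem follow.
\end{proof}

\end{document}
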